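# Abstract convexities of Increasing Positively Homogeneous functions closed under composition and limits, and the complexity of their optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstract convexity replaces linear functions by other elementary functions, in the hope of making nonconvex optimization problems tractable. For the class of all Increasing Positively Homogeneous (IPH) functions on the unit simplex, global optimization is known to be NP-hard. We ask which smaller classes can take the place of the convex functions.

We consider classes of IPH functions that contain the coordinate functions and are closed under positive multiples, composition and pointwise limits. We prove that those which are also closed under maxima form a single chain, indexed by $p\in[-\infty,\infty]$. Their elementary functions are the weighted power means of order $p$.

We then find the cost of optimizing each class over the simplex when the function is given by an evaluation oracle. For $0<p<1$, the best approximation ratio attainable with polynomially many evaluations has order $n^{1-p}$. For $p\le0$ it is $n^{1-o(1)}$.

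Finally, we consider explicit formulas built from sums, positive rational multiples and any fixed finite set of IPH functions. If these functions are all convex or all concave, and can be evaluated efficiently, the optimal values can be approximated to any relative accuracy in polynomial time. If they are neither all convex nor all concave, approximation within any constant factor is NP-hard.

# Chapter 1. Introduction

## 1.1 Global optimization problem

A function $f:\mathbb R^n_{++}\to(0,\infty)$ is called IPH if $x\le y$ implies $f(x)\le f(y)$, and $f(\lambda x)=\lambda f(x)$ for $\lambda>0$. Such a function extends continuously to $\mathbb R^n_+$. We study the problems
$$\min_{x\in\Delta}f(x),\qquad \max_{x\in\Delta}f(x),\qquad\text{where }\Delta=\Big\{x\in\mathbb R^n_+:\sum_i x_i=1\Big\}.$$
They are model problems of monotonic optimization [18, 20].

Sultanova [19] proved that the minimization problem is NP-hard, by a reduction from subset sum. Her reduction also covers approximation when the tolerance is part of the input. She concluded that the class of IPH functions has to be restricted further.

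For particular functions stronger hardness is known. If $A$ is the adjacency matrix of a graph, then minimizing the IPH function $\sqrt{x^T(I+A)x}$ within a factor $n^{1/2-\varepsilon}$ is NP-hard [16, 21]. Examples of this kind do not tell us which restrictions help, or by how much. That is the question addressed here.

## 1.2 Abstract convexity

Given a set $H$ of elementary functions, a function is $H$-convex if it is the upper envelope of a subset of $H$. Linear functions with nonnegative coefficients give the convex IPH functions. Min-type functions give all IPH functions [18].

Both classes are closed under composition and under limits, so a modeller can build new members from old ones. We determine all abstract convexities with these properties.

**Classification (Theorem 3.3.1).** Suppose a class of IPH functions contains the coordinate functions and is closed under positive multiples, composition, maxima and pointwise limits. Then, for a unique $p\in[-\infty,\infty]$, it is the class $\mathcal C_p$ of upper envelopes of rescaled weighted power means of order $p$.

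No smoothness and no closure under addition are assumed. The main step is that every family of IPH functions generates, by composition and limits, the power means of its extreme orders of convexity and concavity (Theorem 3.2.3).

**Oracle complexity (Theorem 4.2.3 and Corollary 4.2.4).** For both minimization and maximization, with an exact evaluation oracle, we obtain the following.

| Class $\mathcal C_p$ | Best ratio with polynomially many evaluations |
|---|---|
| $p\ge1$ | $1+\varepsilon$ (convex programming) |
| $0<p<1$ | of order $n^{1-p}$ |
| $p\le0$ | $n^{1-o(1)}$ |

More generally, consider the functions that are $p$-convex and $q$-concave, where $0<p<1<q\le\infty$, and put
$$\theta=\frac{(1-p)(1-1/q)}{1-p/q}.\tag{1.1}$$
For $\alpha$ between a large constant and a small multiple of $n^\theta$, ratio $\alpha$ requires $\exp\Theta(n\alpha^{-1/\theta}\log\alpha)$ evaluations, and this many suffice.

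**Explicit formulas (Theorem 4.4.1).** Fix any finite set of IPH functions, and allow sums and positive rational multiples. If the functions are all convex or all concave, and can be evaluated efficiently, then formulas in them can be optimized efficiently. If they are neither all convex nor all concave, both problems are NP-hard to approximate within any constant factor.

### 1.2.1 Earlier work

Convexity with respect to power means is classical [2, 10, 15]. It appears as $p$-convexity and $q$-concavity of Banach lattices [14]. The case $p=0$ underlies geometric programming and its composition rules [1], and $p=\infty$ is related to $\mathbb B$-convexity [6]. So the classes $\mathcal C_p$ are known. The new statement is that there are no others.

Axiomatic characterizations of power means [10, 13] assume an identity such as quasi-arithmeticity or multiplicativity. Theorem 3.2.3 assumes no identity, and is closer in spirit to Krivine's theorem [12]. Its proof uses the barrier method for monotone difference schemes, as in [3].

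The closest oracle results are those of Brieden et al. [7] on radii of convex bodies. Splitting the coordinates into blocks and hiding a random point outside a ball are ideas from that line of work. For $p=1/2$ and $q=\infty$, our minimization problem amounts to finding the Euclidean radius of an unconditional convex body. The resulting ratio for the radius has order $n^{1/4}$, against $\sqrt{n/\log n}$ for general bodies. Our hard functions are modelled on Calderón products [8].

The closest result to our dichotomy is that of Kearfott and Kreinovich [11]. They prove NP-hardness for classes that go beyond the convex functions and are closed under sums and arbitrary linear substitutions. Such substitutions destroy monotonicity and are not available here. Amplifying a gap by a product construction is standard; see, for example, [5].

## 1.3 Structure of the paper

Chapter 2 fixes the computational models and quotes the results we need. Chapter 3 contains the classification. Chapter 4 treats the optimization problem, first with an oracle and then with explicit formulas. Chapter 5 lists what remains open.

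# Chapter 2. Complexity

## 2.1 The evaluation oracle

An oracle algorithm may request exact values of $f$ on $\mathbb R^n_+$, and must output a point $x\in\Delta$. Only evaluations are counted. The algorithm has *ratio* $\alpha$ if $f(x)\le\alpha\min_\Delta f$ for minimization, or $f(x)\ge\alpha^{-1}\max_\Delta f$ for maximization. A randomized algorithm must succeed with probability at least $2/3$ on every function of the class.

**Theorem 2.1.1** (Protasov [17]). *Let $F$ be continuous and convex on a known convex body of dimension $n$, and let $0<\delta<1/2$. A point $u$ with $F(u)-\min F\le\delta(\max F-\min F)$ can be found deterministically with $O(n^2\log(n+1)\log(1/\delta))$ evaluations.*

We also use a standard Chernoff bound. If $X$ is a sum of independent random variables with values in $[0,L]$, and $t\ge6\,\mathbb EX$, then
$$\Pr(X\ge t)\le2^{-t/L}.\tag{2.1}$$

## 2.2 Formulas and NP-hardness

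Let $\mathcal F$ be a set of IPH functions. An *$\mathcal F$-term* is obtained from variables by finitely many multiplications by positive constants and substitutions into members of $\mathcal F$. In an *$\mathcal F$-formula* we also allow sums, but require the constants to be rational. The size of a formula is the length of its description.

Write $\mathrm{mc}(G)$ for the number of edges in a maximum cut of a graph $G$.

**Theorem 2.2.1** (Berman and Karpinski [4]). *There is $\gamma>0$ for which the following is NP-hard. Given a graph $G$ with $\nu$ vertices and maximum degree at most $3$, and an integer $\ell$, distinguish $\mathrm{mc}(G)\ge\ell$ from $\mathrm{mc}(G)\le\ell-\gamma\nu$.*

# Chapter 3. Abstract convexity and monotonic analysis

## 3.1 IPH functions and their properties

Products, quotients and functions of vectors are taken coordinatewise. We write $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $\mathbf 1_S$ for the indicator of a set $S$.

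Every IPH function satisfies
$$f(y)\min_i\frac{x_i}{y_i}\le f(x)\le f(y)\max_i\frac{x_i}{y_i}.\tag{3.1}$$
Hence pointwise convergence of IPH functions on $\mathbb R^n_{++}$ is locally uniform. By the Arzelà–Ascoli theorem, every sequence of IPH functions with $f_j(\mathbf 1)=1$ has a convergent subsequence.

We extend $f$ to $\mathbb R^n_+$ by $f(x)=\inf_{\varepsilon>0}f(x+\varepsilon\mathbf 1)$. The extension is upper semicontinuous. Any increasing homogeneous function on $\mathbb R^n_+$ is lower semicontinuous, because $x^j\to x$ implies $x^j\ge(1-\varepsilon)x$ for large $j$. So the extension is continuous.

**Definition 3.1.1.** A class of IPH functions, in any numbers of variables, is a *calculus* if:

1. it contains the functions $cx_i$ for $c>0$;
2. it is closed under composition $f(g_1,\dots,g_k)$;
3. it is closed under pointwise limits that are finite and positive on $\mathbb R^n_{++}$.

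For real $\rho$, let $\varphi_\rho(t)=(t^\rho-1)/\rho$, with $\varphi_0=\log$. Each $\varphi=\varphi_\rho$ is increasing, and
$$\varphi(1)=0,\qquad\varphi(\lambda t)=\varphi(\lambda)+\lambda^\rho\varphi(t).\tag{3.2}$$
The *power mean* with weights $w\in\Delta$ is
$$M^w_\rho(x)=\varphi_\rho^{-1}\Big(\sum_iw_i\varphi_\rho(x_i)\Big).$$
For $\rho=\infty$ and $\rho=-\infty$, it is the maximum and the minimum of those $x_i$ with $w_i>0$. We write $M_\rho^t(a,b)$ for the weights $(1-t,t)$, and put $M_\rho=M^{1/2}_\rho$. Let $H_\rho$ be the set of functions $x\mapsto M^w_\rho(x/y)$ with $y\in\mathbb R^n_{++}$.

**Definition 3.1.2.** An IPH function is *$\rho$-convex* if
$$f(M_\rho(x,y))\le M_\rho(f(x),f(y))\qquad\text{for all }x,y\in\mathbb R^n_{++}.$$
It is *$\rho$-concave* if the reverse inequality holds. The class of $\rho$-convex IPH functions is denoted by $\mathcal C_\rho$.

For finite $\rho$, continuity shows that $f$ is $\rho$-convex exactly when $\varphi_\rho\circ f\circ\varphi_\rho^{-1}$ is convex. Thus $\mathcal C_1$ consists of the convex IPH functions. The class $\mathcal C_{-\infty}$ contains all IPH functions.

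**Proposition 3.1.3.**

1. *$\mathcal C_\rho$ is a calculus containing $\max(x_1,x_2)$.*
2. *An IPH function $f$ belongs to $\mathcal C_\rho$ if and only if, for every $y\in\mathbb R^n_{++}$, there is $w$ such that $f(x)\ge f(y)M^w_\rho(x/y)$ for all $x$. In particular, $\mathcal C_\rho$ is the class of $H_\rho$-convex IPH functions.*
3. *If $\rho'<\rho$, then $\mathcal C_\rho\subsetneq\mathcal C_{\rho'}$.*

*Proof.* Part 1 follows directly from the definition and monotonicity. The definition also shows that finite-valued upper envelopes preserve $\rho$-convexity.

The mean $M^w_\rho$ is $\rho'$-convex whenever $\rho'\le\rho$. To see this for finite orders, pass to the coordinates $\varphi_{\rho'}$. Up to affine changes, the mean becomes:

- a power mean of order $\rho/\rho'\ge1$, if $\rho'>0$;
- the negative of a power mean of order $\rho/\rho'\le1$, if $\rho'<0$;
- a linear or log-sum-exp function, if $\rho'=0$.

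All of these are convex. Infinite orders follow by taking limits. This proves the "if" statement in part 2.

For the converse, let $f\in\mathcal C_\rho$ with $\rho$ finite. Rescale so that $y=\mathbf 1$ and $f(\mathbf 1)=1$. The convex function $F=\varphi\circ f\circ\varphi^{-1}$ has a subgradient $w$ at $0$. Monotonicity gives $w\ge0$. The identity $F(t\mathbf 1)=t$ for $t$ near $0$ gives $\sum_iw_i=1$. Hence $f\ge M_\rho^w$.

For $\rho=-\infty$, use (3.1). For $\rho=\infty$, the defining inequality extends to $\mathbb R^n_+$ and gives $f(x)=\max_ix_if(e_i)$. Take $w=e_i$ for an index attaining this maximum at $y$.

The inclusion in part 3 now follows from part 2. It is strict because $M_{\rho'}$ violates $\rho$-convexity at $x=(1,2)$, $y=(2,1)$. □

The map $f^*(x)=1/f(1/x)$ preserves IPH functions, compositions and limits. It sends $M^w_\rho$ to $M^w_{-\rho}$, and $\rho$-concave functions to $(-\rho)$-convex ones. So every statement about convexity has a dual statement about concavity.

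**Definition 3.1.4.** For a family $\mathcal F$ of IPH functions, $p(\mathcal F)$ is the largest $\rho\in[-\infty,\infty]$ for which all its members are $\rho$-convex. Similarly, $q(\mathcal F)$ is the smallest $\rho$ for which they are all $\rho$-concave.

These extrema are attained, since $M_\rho$ depends continuously on $\rho$.

## 3.2 Power means generated by IPH functions

We show that one failure of $\rho$-convexity, however small, can be amplified by composition. In the next two lemmas, $\rho$ is finite, $\varphi=\varphi_\rho$, and $f$ is an IPH function of $k$ variables that is not $\rho$-convex.

**Lemma 3.2.1.** *There are $y\in\mathbb R^k_{++}$, $v\in\mathbb R^k$ and $s_0>0$ such that $\tilde f(x)=f(yx)/f(y)$ satisfies*
$$\tilde f(\varphi^{-1}(sv))<1\qquad\text{for }0<|s|\le s_0.$$

*Proof.* The function $F=\varphi\circ f\circ\varphi^{-1}$ is not convex. So there is a segment $z(s)$, $0\le s\le1$, on which $F$ somewhere exceeds its chord $l(s)$.

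For small $c>0$, the function $F(z(s))-l(s)-cs(1-s)$ has a positive maximum. It is attained at an interior point $s_1$. For some real $b$ we therefore have
$$F(z(s_1+s))\le F(z(s_1))+bs-cs^2.$$

Put $y=\varphi^{-1}(z(s_1))$ and $\tilde F=\varphi\circ\tilde f\circ\varphi^{-1}$. By (3.2), passing from $F$ to $\tilde F$ changes each coordinate, and the value, by an increasing affine map. Hence there are $u\in\mathbb R^k$ and $\beta\in\mathbb R$ such that
$$\tilde F(su)<\beta s\qquad\text{for small }s\ne0.$$

Set $v=u-\beta\mathbf 1$. For small $s\ne0$, let $\lambda=\varphi^{-1}(-\beta s)$ and $s'=s/\lambda^\rho$. Then (3.2) gives $\varphi^{-1}(sv)=\lambda\varphi^{-1}(s'u)$. By homogeneity,
$$\tilde F(sv)=-\beta s+\lambda^\rho\tilde F(s'u)<-\beta s+\lambda^\rho\beta s'=0.\qquad\square$$

**Lemma 3.2.2.** *Let $0<t_0<1$, $K>1$ and $\varepsilon>0$. There is an $\{f\}$-term $g$ such that $g(1,1)=1$ and*
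$$g(a,b)\le(1+\varepsilon)M^{t_0}_\rho(a,b)\qquad\text{for }a,b\in[1/K,K].$$

*Proof.* Take $\tilde f$, $v$ and $s_0$ from Lemma 3.2.1, and let $h>0$ be small. For real $t$, let $g^0_t(a,b)=a$ if $t<1$, and $g^0_t(a,b)=b$ if $t\ge1$. Define
$$g^{m+1}_t=\begin{cases}\tilde f\big(g^m_{t+hv_1},\dots,g^m_{t+hv_k}\big),&0<t<1,\\[2pt] g^0_t,&\text{otherwise.}\end{cases}$$
Each $g^m_t$ is an $\{f\}$-term. Since $\tilde f(\mathbf 1)=1$, its value lies between $\min(a,b)$ and $\max(a,b)$. The required inequality is therefore automatic outside the compact set
$$P=\{(a,b)\in[1/K,K]^2:\max(a,b)\ge(1+\varepsilon)\min(a,b)\}.$$

For $(a,b)\in P$, use the barrier
$$\mu_t=\varphi^{-1}\big((1-t)\varphi(a)+t\varphi(b)\big),\qquad t\in I=[-h\|v\|_\infty,\,1+h\|v\|_\infty].$$
For small $h$ it is well defined. It also satisfies $g^0_t\le(1+\varepsilon)\mu_t$ for $t\in I\setminus(0,1)$, uniformly on $P$.

For $0\le t\le1$, identity (3.2) gives
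$$\frac{\mu_{t+hv_i}}{\mu_t}=\varphi^{-1}(sv_i),\qquad\text{where }s=\frac{h(\varphi(b)-\varphi(a))}{\mu_t^\rho}.$$
Fix $h$ small enough that also $|s|\le s_0$ on $P\times[0,1]$. On this compact set $s$ never vanishes. By Lemma 3.2.1 there is thus $\eta>0$ such that
$$\tilde f(\mu_{t+hv_1},\dots,\mu_{t+hv_k})\le(1-\eta)\mu_t\qquad\text{on }P\times[0,1].$$

Let $\kappa_m$ be the supremum of $g^m_t/\mu_t$ over $P\times I$. It is finite. Monotonicity and homogeneity of $\tilde f$ give
$$\kappa_{m+1}\le\max\{1+\varepsilon,\ (1-\eta)\kappa_m\}.$$
Hence $\kappa_m\le1+\varepsilon$ for large $m$, and we take $g=g^m_{t_0}$. □

The lemma gives only an upper bound. At the extreme order, convexity supplies the matching lower bound.

**Theorem 3.2.3.** *Let $\mathcal F$ be any family of IPH functions, and let $0<t<1$. If $p=p(\mathcal F)<\infty$, then $M^t_p$ is a pointwise limit of $\mathcal F$-terms. If $q=q(\mathcal F)>-\infty$, the same holds for $M^t_q$.*

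*Proof.* Choose finite numbers $\rho_j>p$ tending to $p$. For each $j$, some member of $\mathcal F$ is not $\rho_j$-convex. Lemma 3.2.2 gives $\mathcal F$-terms $g_j$ with $g_j(1,1)=1$ and
$$g_j\le(1+1/j)M^t_{\rho_j}\qquad\text{on }[1/j,j]^2.$$
A subsequence converges to an IPH function $g$ with $g(1,1)=1$ and $g\le M_p^t$.

If $p=-\infty$, then (3.1) gives $g\ge\min(a,b)$, so $g=M^t_p$.

If $p$ is finite, then $g\in\mathcal C_p$, because $\mathcal C_p$ is a calculus containing $\mathcal F$. By Proposition 3.1.3, $M^{t'}_p\le g\le M^t_p$ for some $t'$. Therefore
$$(t-t')(\varphi_p(b)-\varphi_p(a))\ge0\qquad\text{for all }a,b.$$
This forces $t'=t$, so again $g=M^t_p$.

The statement about $q$ follows by applying $f\mapsto f^*$. □

## 3.3 Classification of abstract convexities

**Theorem 3.3.1.** *The calculi containing $\max(x_1,x_2)$ are exactly the pairwise distinct classes $\mathcal C_p$, $p\in[-\infty,\infty]$. The calculi containing $\min(x_1,x_2)$ are exactly the classes of $q$-concave IPH functions, $q\in[-\infty,\infty]$.*

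*Proof.* By Proposition 3.1.3, the classes $\mathcal C_p$ are distinct calculi containing the maximum. Let $\mathcal C$ be any such calculus, and put $p=p(\mathcal C)$. Then $\mathcal C\subseteq\mathcal C_p$.

The class $\mathcal C$ contains $M^t_p$ for $0<t<1$. This follows from Theorem 3.2.3 if $p<\infty$, and from the assumption if $p=\infty$. Every weighted mean of order $p$ is a composition of such two-variable means. Hence $H_p\subseteq\mathcal C$.

Now let $f\in\mathcal C_p$, and let $(y^j)$ be dense in $\mathbb R^n_{++}$. Proposition 3.1.3 gives $h_j\in H_p$ with $h_j\le f$ and $h_j(y^j)=f(y^j)$. The functions $\max(h_1,\dots,h_m)$ belong to $\mathcal C$. They increase to an IPH function that agrees with $f$ on a dense set, and therefore everywhere. So $f\in\mathcal C$.

The second statement is the dual of the first. □

In particular, whenever the $H$-convex IPH functions form a calculus, one may replace $H$ by some $H_p$. The calculus is closed under addition exactly when $p\le1$.

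**Corollary 3.3.2.** *If $q(\mathcal F)=\infty$, the smallest calculus containing $\mathcal F$ is $\mathcal C_{p(\mathcal F)}$. In particular, any one piecewise linear IPH function that is neither convex nor concave generates all IPH functions.*

*Proof.* By Theorem 3.2.3 the calculus contains the maximum. It contains $\mathcal F$ and is contained in $\mathcal C_{p(\mathcal F)}$, so Theorem 3.3.1 gives the first statement.

If a function is $\rho$-convex for a finite $\rho$, its directional derivative at each point is convex in the direction. A nonconvex piecewise linear function fails this at some point, so it has $p=-\infty$. Similarly, a nonconcave one has $q=\infty$. □

# Chapter 4. Global optimization problem for IPH functions

Let $\mathcal C_{p,q}$ be the class of IPH functions that are both $p$-convex and $q$-concave. Thus $\mathcal C_{p,\infty}=\mathcal C_p$.

In Sections 4.1 and 4.2 we assume $0<p<1<q\le\infty$, unless stated otherwise. Constants may depend on $p$ and $q$. Put
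$$\sigma=\frac1p-1,\qquad\tau=1-\frac1q.$$
Then the exponent (1.1) is $\theta=\sigma\tau/(\sigma+\tau)$.

For $f\in\mathcal C_{p,q}$, the function $N(u)=f(u^{1/p})^p$ is convex and homogeneous on $\mathbb R^n_+$, and hence subadditive. If $q<\infty$, the function $f(u^{1/q})^q$ is concave.

## 4.1 An approximation algorithm

Partition the coordinates into $s$ nonempty blocks. Write $x^{(j)}$ for the restriction of $x$ to block $j$.

**Lemma 4.1.1.** *Let $z\in\mathbb R^s_+$ be nonzero, and let $0<\varepsilon<1$. Each of the following problems in $y\ge0$ can be solved within a factor $1+\varepsilon$ with $O(n^3\log(2/\varepsilon))$ evaluations.*

*(a) Minimize $f(y)$ subject to $\|y^{(j)}\|_p\ge z_j$ for all $j$. Here $f$ is $p$-convex, $0<p\le1$, and all $f(e_i)$ are positive.*

*(b) Maximize $f(y)$ subject to $\|y^{(j)}\|_q\le z_j$ for all $j$. Here $f$ is $q$-concave and $1\le q\le\infty$.*

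*Proof.* (a) In the variables $u=y^p$ the constraints are linear. Put $l(u)=\sum_iN(e_i)u_i$. Monotonicity and subadditivity give $l/n\le N\le l$.

Let $L>0$ be the minimum of $l$ on the feasible set. Adding the constraint $l\le2nL$ does not change the minimum of $N$. It produces a convex body on which $L/n\le N\le2nL$. Apply Theorem 2.1.1 with $\delta$ a small constant multiple of $\varepsilon/n^2$.

(b) If $q=\infty$, take $y$ equal to $z_j$ throughout block $j$. Otherwise use the variables $u=y^q$, and discard the blocks with $z_j=0$. We then maximize a nonnegative concave function over a product of simplices, and Theorem 2.1.1 applies. □

**Theorem 4.1.2.** *Let $1\le s\le n$ and $m=\lceil n/s\rceil$. Both problems on $\mathcal C_{p,q}$ have deterministic algorithms with ratio $2^{2+1/p}m^\theta$ that use $O((16m)^sn^3)$ evaluations.*

*Proof.* Use $s$ blocks of size at most $m$. Let $Z$ be the set of nonnegative integer vectors $z\in\mathbb Z^s$ with $s\le\|z\|_1\le3s$. Then $|Z|\le\binom{4s}s\le16^s$.

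For nonzero $c\in\mathbb R^s_+$, put $\omega=\|c\|_1/(2s)$. Rounding $c/\omega$ down and up gives $z^-,z^+\in Z$ with
$$\omega z^-\le c\le\omega z^+.$$

The algorithm considers two kinds of candidates:

- all vectors $\sum_jz_je_{i_j}$, where $z\in Z$ and $i_j$ lies in block $j$;
- for each $z\in Z$, a solution within a factor $2$ of problem (a) for minimization, or of problem (b) for maximization.

It selects the nonzero candidate with the best value of $f(y)/\|y\|_1$ and normalizes it. For minimization it first checks the vertices, and returns $e_i$ if $f(e_i)=0$. The number of evaluations is as stated.

We shall use the following sampling step. Given $x\ge0$ and $0<r<\infty$, choose $i_j$ in block $j$ with probability proportional to $x_i^r$, or arbitrarily if $x^{(j)}=0$. Then
$$\hat x=\sum_j\|x^{(j)}\|_r\,e_{i_j}\qquad\text{satisfies}\qquad\mathbb E\,\hat x^r=x^r.\tag{4.1}$$

Let $x\in\Delta$ be optimal, and put $\mu=f(x)$.

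*Minimization.* Put $\lambda=\tau/(\sigma+\tau)$. Then $1=\lambda/p+(1-\lambda)/q$ and $\lambda\sigma=\theta$. By Hölder's inequality,
$$\|x^{(j)}\|_1\le\|x^{(j)}\|_p^\lambda\,\|x^{(j)}\|_q^{1-\lambda}\le m^\theta\big(m^{-\sigma}\|x^{(j)}\|_p+\|x^{(j)}\|_q\big).$$
Summing over $j$ leaves two cases.

In the first case, the numbers $c_j=\|x^{(j)}\|_p$ have sum at least $m^{\sigma-\theta}/2$. The vector $x/\omega$ is feasible in (a) for $z^-$. The corresponding candidate has $f(y)\le2\mu/\omega$ and $\|y\|_1\ge m^{-\sigma}s$. Hence $f(y)/\|y\|_1\le8m^\theta\mu$.

In the second case, the numbers $c_j=\|x^{(j)}\|_q$ have sum at least $m^{-\theta}/2$. If $q<\infty$, then (4.1) with $r=q$ and Jensen's inequality give a choice of indices with $f(\hat x)\le\mu$. If $q=\infty$, keeping the largest coordinate of each block gives the same inequality. The candidate $y=\sum_jz^-_je_{i_j}$ satisfies $y\le\hat x/\omega$. Hence $f(y)/\|y\|_1\le\mu/(\omega s)\le4m^\theta\mu$.

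*Maximization.* Put $k=m^{\tau/(\sigma+\tau)}$, so that $k^\sigma=(m/k)^\tau=m^\theta$. In block $j$, let $x'$ retain the coordinates of $x$ that exceed $\|x^{(j)}\|_1/k$. There are at most $k$ of them. Put $x''=x-x'$. Then
$$\|x'^{(j)}\|_p\le k^\sigma\|x^{(j)}\|_1,\qquad\|x''^{(j)}\|_q\le k^{-\tau}\|x^{(j)}\|_1.$$
The supports are disjoint, so subadditivity of $N$ gives $\mu^p\le f(x')^p+f(x'')^p$. Thus $f(x')$ or $f(x'')$ is at least $\mu'=2^{-1/p}\mu$.

If $f(x')\ge\mu'$, take $c_j=\|x'^{(j)}\|_p$, so that $\|c\|_1\le m^\theta$. Applying (4.1) to $x'$ with $r=p$, and then Jensen's inequality, gives a choice with $f(\hat x)\ge\mu'$. The candidate $y=\sum_jz_j^+e_{i_j}$ satisfies $y\ge\hat x/\omega$. Hence $f(y)/\|y\|_1\ge\mu'/(3s\omega)\ge\mu'/(3m^\theta)$.

If $f(x'')\ge\mu'$, take $c_j=\|x''^{(j)}\|_q$, so that $\|c\|_1\le k^{-\tau}$. The vector $x''/\omega$ is feasible in (b) for $z^+$. The corresponding candidate has $f(y)\ge\mu'/(2\omega)$ and $\|y\|_1\le3sm^\tau$. Again $f(y)/\|y\|_1\ge\mu'/(3m^\theta)$. □

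## 4.2 A matching lower bound

We construct functions that are constant on most of the simplex, but have a much better value near a hidden face.

Put $d=\sigma+\tau$. Let $\kappa=\sigma$ for maximization and $\kappa=\tau$ for minimization, and put $\beta=d/\kappa$. In both cases,
$$\beta>1,\qquad\kappa(1-1/\beta)=\theta.$$

For $R>0$ and $S\subseteq\{1,\dots,n\}$, let $K_S$ be the convex hull of $\mathbf 1_S$ and the set $\{v\ge0:\sum_iv_i^\beta\le R\}$. Define
$$f_S(x)=\max_{v\in K_S}\|xv^d\|_p\qquad\text{for maximization},$$
$$f_S(x)=\inf_{v\in K_S,\ v>0}\|xv^{-d}\|_q\qquad\text{for minimization}.$$
Call a point $x\in\Delta$ *quiet* if
$$\sum_{i\in S}x_i^{1-1/\beta}<R^{1/\beta}.$$

**Lemma 4.2.1.** *Both functions belong to $\mathcal C_{p,q}$.*

- *For maximization, $f_S=R^\sigma$ at every quiet point, and $\max_\Delta f_S\ge|S|^\sigma$.*
- *For minimization, $f_S=R^{-\tau}$ at every quiet point, and $\min_\Delta f_S\le|S|^{-\tau}$ if $S\ne\emptyset$.*

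*Proof.* Both functions are increasing, homogeneous and upper semicontinuous on $\mathbb R^n_+$, and positive on its interior. They are therefore IPH and continuous.

The first function is an upper envelope of members of $H_p$, so it is $p$-convex. Every IPH function is $\infty$-concave. For finite $q$, in the variables $u=x^q$, the condition $\|xv^d\|_p\ge1$ reads
$$\sum_iu_i^{p/q}v_i^{1-p/q}\ge1.$$
This defines a convex set of pairs $(u,v)$. Restricting to $v\in K_S$ and projecting shows that $f_S(u^{1/q})^q$ has a convex superlevel set. Being homogeneous, this function is concave.

The second function is a lower envelope of $q$-concave functions, so it is $q$-concave. In the variables $u=x^p$, the condition $\|xv^{-d}\|_q<1$ reads
$$\sum_iu_i^{q/p}v_i^{1-q/p}<1,$$
or $u_i<v_i$ for all $i$ when $q=\infty$. This also defines a convex set of pairs. The same argument with sublevel sets gives $p$-convexity.

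Now let $x\in\Delta$ be positive and quiet, and put $r=v/x^{1/\beta}$. Using $x$ as a vector of weights, we have in the two cases
$$\|xv^d\|_p=M^x_{dp}(r)^d,\qquad\|xv^{-d}\|_q=M^x_{-dq}(r)^{-d}.$$
Both orders, $dp=1-p/q$ and $-dq$, are at most $1$. So each mean is at most
$$\sum_ix_ir_i=\sum_ix_i^{1-1/\beta}v_i.$$

This sum is at most $R^{1/\beta}$ for every $v\in K_S$. On the ball this is Hölder's inequality, and at $v=\mathbf 1_S$ it follows from quietness. The mean equals $R^{1/\beta}$ at $v=(Rx)^{1/\beta}\in K_S$. Since $d/\beta=\kappa$, this gives the stated values. Continuity extends them to quiet boundary points.

For the bounds on the optima, take $x=\mathbf 1_S/|S|$ and let $v$ tend to $\mathbf 1_S$ through positive points of $K_S$. □

**Theorem 4.2.2.** *There are constants $c>0$ and $m_0$ with the following property. Let $s\ge1$ be an integer with $m=n/s\ge m_0$. If a randomized algorithm for either problem on $\mathcal C_{p,q}$ has ratio $cm^\theta$ and uses at most $T$ evaluations, then*
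$$T+1\ge\tfrac14\,m^{s/(2\beta)}.$$

*Proof.* Take $R=2^\beta s$. Include each index in $S$ independently with probability $\delta=m^{-1/\beta}/6$. We first show that, for each fixed $x\in\Delta$,
$$\Pr(x\text{ is not quiet})\le2m^{-s/(2\beta)}.\tag{4.2}$$

Put $J=sm^{1/(2\beta)}$, and call an index $i$ heavy if $x_i>1/J$. There are fewer than $J$ heavy indices. The probability that $S$ contains at least $s$ of them is at most
$$(eJ\delta/s)^s\le m^{-s/(2\beta)}.$$
Otherwise, by Hölder's inequality, they contribute at most $s^{1/\beta}$ to $\sum_{i\in S}x_i^{1-1/\beta}$.

The other indices contribute independent terms, each at most $J^{-(1-1/\beta)}$. Their total has mean at most $\delta n^{1/\beta}=s^{1/\beta}/6$. By (2.1), the total reaches $s^{1/\beta}$ with probability at most
$$2^{-s\,m^{(\beta-1)/(2\beta^2)}}.$$
For $m\ge m_0$, this is at most $m^{-s/(2\beta)}$. Since $R^{1/\beta}=2s^{1/\beta}$, inequality (4.2) follows.

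Next, $\mathbb E|S|=sm^{1-1/\beta}/6$. For large $m_0$, Chebyshev's inequality gives $|S|\ge sm^{1-1/\beta}/12$ with probability at least $9/10$. On this event, Lemma 4.2.1 shows that a quiet point misses the optimum by a factor of at least
$$(|S|/R)^\kappa\ge2cm^\theta,\qquad\text{where }c=\tfrac12(12\cdot2^\beta)^{-\kappa}.$$

By homogeneity, we may assume that all queries lie in $\Delta$. Run the algorithm on $f_\emptyset$, which is constant there. Its queries and its output are independent of $S$. If all these points are quiet for $S$, then the run on $f_S$ with the same random choices is identical, and its output is quiet.

The success probability, averaged over $S$, is therefore at most
$$\tfrac1{10}+2(T+1)m^{-s/(2\beta)}.$$
This must be at least $2/3$, which gives the bound. □

**Theorem 4.2.3.** *Let $0<p<1<q\le\infty$. Let $Q(n,\alpha)$ be the least number of evaluations needed for ratio $\alpha$ on $\mathcal C_{p,q}$. There is a constant $C$ such that*
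$$\log Q(n,\alpha)=\Theta\big(n\alpha^{-1/\theta}\log\alpha\big)\qquad\text{for }C\le\alpha\le n^\theta/C.$$
*This holds for minimization and maximization, and for deterministic and randomized algorithms.*

*Proof.* Apply Theorems 4.1.2 and 4.2.2 with $s$ rounded from suitable constant multiples of $n\alpha^{-1/\theta}$. In each case $m=\Theta(\alpha^{1/\theta})$. The factor $n^3$ in the upper bound is absorbed, since $(n/m)\log m\ge\log n$ for $3\le m\le n$. □

**Corollary 4.2.4.** *For both problems, with polynomially many evaluations, the following hold.*

1. *On $\mathcal C_p$ with $p\ge1$, ratio $1+\varepsilon$ is attainable.*
2. *On $\mathcal C_{p,q}$ with $0<p<1<q\le\infty$, ratio $\varepsilon n^\theta$ is attainable for each fixed $\varepsilon>0$ and large $n$. No ratio $o(n^\theta)$ is attainable. For $\mathcal C_p$ we have $\theta=1-p$.*
3. *On $\mathcal C_{p,q}$ with $p\le0$ and $1<q\le\infty$, ratio $2n^{1-1/q}$ is attainable. No ratio $n^{1-1/q-\varepsilon}$ with fixed $\varepsilon>0$ is attainable.*

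*Proof.* In part 1 the functions are convex, so the maximum is attained at a vertex. The minimum is either zero at a vertex, or is found by Lemma 4.1.1(a) with one block.

Part 2 follows from Theorem 4.2.3.

For part 3, use one block. The sampling step with $r=q$, or the choice of the largest coordinate if $q=\infty$, shows that for $x\in\Delta$,
$$f(x)\ge\|x\|_q\min_if(e_i)\ge n^{-\tau}\min_if(e_i).$$
So the best vertex suffices for minimization. For maximization, apply Lemma 4.1.1(b) to the set $\|y\|_q\le1$. It contains $\Delta$, and its points satisfy $\|y\|_1\le n^\tau$.

The lower bound follows from part 2. Indeed, $\mathcal C_{p,q}$ contains $\mathcal C_{p',q}$ for every $p'>0$, and the exponent (1.1) for $(p',q)$ tends to $1-1/q$ as $p'\to0$. □

Together with Theorem 3.3.1, this determines the approximation exponent of every calculus that contains the maximum.

## 4.3 Reduction from the maximum cut problem

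We now turn to explicit formulas. The set $\mathcal F$ need not generate the maximum.

**Theorem 4.3.1.** *Let $\mathcal F$ be a fixed finite set of IPH functions that contains a nonconvex function and a nonconcave function, possibly the same one. There is $\gamma'>0$ such that the following holds for each of the two problems. Given an $\mathcal F$-formula and a rational $r>0$, it is NP-hard to distinguish optimal value at most $r$ from optimal value at least $(1+\gamma')r$.*

*Proof.* We have $p=p(\mathcal F)<1<q=q(\mathcal F)$. For $a,b\ge0$, define
$$A_\rho(a,b)=\tfrac23M_\rho(2a+b,\,a+2b),$$
$$D_-=a+b-A_p,\qquad D_+=A_q-(a+b).$$
Both $D_-$ and $D_+$ are convex, homogeneous, symmetric and nonnegative. They vanish exactly when $a=b$.

For maximization, put $(D,D')=(D_+,D_-)$ and $(\rho,\rho')=(q,p)$. For minimization, interchange the entries of both pairs. Let $k=D(1,0)>0$. Subadditivity gives
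$$D(a,b)\le k|a-b|,\quad\text{with equality if }ab=0\text{ or }a=b.\tag{4.3}$$
Take $\gamma$ from Theorem 2.2.1 and put $\eta=\gamma/6$. By compactness of the segment $a+b=1$, there is a positive integer $W$ such that
$$WD'(a,b)\ge3k\big(|a-b|-\eta(a+b)\big).\tag{4.4}$$

Let $G$ be a graph as in Theorem 2.2.1, with edge set $E$. Introduce variables $x_i,\bar x_i$ for each vertex. Put $m_i=x_i+\bar x_i$ and $z=\nu^{-1}\sum_im_i$. On the simplex, $z=1/\nu$. Consider
$$\Phi=\sum_{ij\in E}D(x_i+\bar x_j,\ \bar x_i+x_j)-W\sum_iD'(m_i,z).$$

Given a cut, set $(x_i,\bar x_i)$ equal to $(z,0)$ on one side and to $(0,z)$ on the other. Each cut edge then contributes $2kz$, and all other terms vanish.

For an arbitrary point of the simplex, put $d_i=x_i-\bar x_i$. Truncating $d_i$ to $[-z,z]$ changes it by at most $|m_i-z|$. A convex function on $[-z,z]^\nu$ attains its maximum at a vertex of the cube. Since degrees are at most $3$,
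$$\sum_{ij\in E}|d_i-d_j|\le2z\,\mathrm{mc}(G)+3\sum_i|m_i-z|.$$
Combine this with (4.3), (4.4) and $\sum_i(m_i+z)=2$. We obtain
$$\frac{2k\,\mathrm{mc}(G)}\nu\le\max_\Delta\Phi\le\frac{2k\,\mathrm{mc}(G)}\nu+k\gamma.$$
So $\max_\Delta\Phi$ is at least $2k\ell/\nu$ in one case of Theorem 2.2.1, and at most $2k\ell/\nu-k\gamma$ in the other.

Now define the IPH function
$$f_0=\sum_{ij\in E}A_\rho(x_i+\bar x_j,\ \bar x_i+x_j)+W\sum_iA_{\rho'}(m_i,z)+\sum_i(3-\deg i)\,m_i.$$
On the simplex it equals $3+2W+\Phi$ for maximization, and $3+2W-\Phi$ for minimization. Its values lie between $\frac23(3+2W)$ and $\frac43(3+2W)$. The additive gap $k\gamma$ therefore gives a constant multiplicative gap.

It remains to express $f_0$ approximately through $\mathcal F$. The two arguments of each power mean are either both zero or have ratio in $[1/2,2]$. By Theorem 3.2.3 and locally uniform convergence, $M_p$ and $M_q$ can be approximated there by $\mathcal F$-terms with any prescribed relative error. By (3.1), the constants in these terms can be taken rational.

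Choose this error small enough to preserve a constant gap. The two terms depend only on $\mathcal F$, so the resulting formula can be written down in polynomial time. The threshold $r$ is computed from $\ell/\nu$ and a fixed rational approximation of $k$. □

## 4.4 A dichotomy for $\varepsilon$-approximation

Call an IPH function *efficiently computable* if it can be evaluated at rational points of the closed cone, with relative error $2^{-b}$, in time polynomial in $b$ and the length of the input.

**Theorem 4.4.1.** *Let $\mathcal F$ be a fixed finite set of IPH functions. The following statements hold for both the minimum and the maximum over $\Delta$ of an $\mathcal F$-formula of size $N$.*

1. *Suppose the members of $\mathcal F$ are efficiently computable, and are all convex or all concave. Then the optimal value can be approximated within a factor $1+\varepsilon$ in time polynomial in $N$ and $\log(1/\varepsilon)$.*
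2. *Suppose they are neither all convex nor all concave. Then approximation within any constant factor is NP-hard. Moreover, for every fixed $\varepsilon\in(0,1)$, no polynomial algorithm achieves the factor $2^{(\log N)^{1-\varepsilon}}$ unless NP has quasi-polynomial time algorithms.*

*Proof.* (1) An IPH function does not enlarge relative errors in its arguments. Also, if $g\in\mathcal F$ and $g(x)>0$, where $x$ has support $I$, then $g(\mathbf 1_I)>0$ and
$$g(\mathbf 1_I)\min_{i\in I}x_i\le g(x)\le g(\mathbf 1)\max_ix_i.$$
So all nonzero intermediate values of the formula $f$ have logarithms of polynomial size. Hence $f$ can be evaluated in polynomial time to any relative accuracy.

If $f$ is convex, its maximum is attained at a vertex. If $f$ is concave, the same holds for its minimum. The remaining problem is in each case a convex program.

The minimum of a convex $f$ is either zero at a vertex, or is at least $\min_if(e_i)/n$. The maximum of a concave $f$ is at least $f(\mathbf 1)/n$. Absolute accuracy $\varepsilon2^{-\mathrm{poly}(N)}$ therefore suffices.

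Replace $f(x)$ by $f(x+\eta\mathbf 1)$. This increases the convex minimum by at most $\eta f(\mathbf 1)$, and the concave maximum by a factor of at most $1+n\eta$. By (3.1), the new function has Lipschitz constant $O(f(\mathbf 1)/\eta)$ on $\Delta$. With $\eta=\varepsilon2^{-\mathrm{poly}(N)}$, the ellipsoid method with approximate evaluations [9, Chapter 4] runs in polynomial time.

(2) Let $f$ have $n$ variables, and let $g$ be another IPH function. On disjoint groups of variables, define
$$(f\otimes g)(x^1,\dots,x^n)=f\big(g(x^1),\dots,g(x^n)\big).$$
We have $g(x^i)\ge\|x^i\|_1\min_\Delta g$. Equality can be attained for any prescribed values of the norms $\|x^i\|_1$. By monotonicity and homogeneity,
$$\min_\Delta(f\otimes g)=\min_\Delta f\cdot\min_\Delta g.$$
The same argument applies to maxima.

Take the $L$-fold product of the formula from Theorem 4.3.1. It has size $N\le\nu^{O(L)}$ and gap $(1+\gamma')^L$. A constant $L$ gives any constant gap.

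For the last assertion, take $L=\lceil(\log\nu)^{1/\varepsilon}\rceil$. The reduction then runs in quasi-polynomial time, and
$$(\log N)^{1-\varepsilon}=O\big(L^{1-\varepsilon^2}\big)=o(L).$$
An algorithm with the stated factor would therefore distinguish the two cases for all large $\nu$. □

# Chapter 5. Conclusion

Among IPH functions, the abstract convexities that contain the coordinate functions and are closed under positive multiples, composition and limits are exactly those generated by power means. They form a chain that passes through ordinary convexity and ends at the class of all IPH functions.

In the oracle model, the approximation exponent on the simplex is $0$ for $p\ge1$, is $1-p$ for $0<p<1$, and is $1$ for $p\le0$. For explicit formulas with sums, a single nonconvex function together with a single nonconcave one already makes constant-factor approximation NP-hard.

Two questions are not settled here.

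1. Theorem 4.2.2 concerns the whole class $\mathcal C_{p,q}$. A calculus containing neither the maximum nor the minimum may be smaller than the class with the same indices. We do not know whether it must have the same approximation exponent.
2. The hardness factor in Theorem 4.4.1 is smaller than every fixed power of $N$. We do not know for which sets $\mathcal F$ it can be raised to such a power.
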